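# Graph Partitioning under Discrepancy Bounds: A Logarithmic Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan proved that a latent partition of a graph can be recovered in polynomial time if its density matrix is close to the adjacency matrix in the operator norm, given suitable separation and regularity. We ask whether the operator norm can be replaced by its combinatorial counterpart, the discrepancy (or jumbledness) $\beta$. Suppose that the columns of the density matrix for different classes are $\rho$ apart, that every vertex is approximately regular, and that the smallest of the $k$ classes has $n_{\min}$ vertices. The partition is unique once $\rho\sqrt{n_{\min}}\ge C_k\beta$, and it can be found in polynomial time once $\rho\sqrt{n_{\min}}\ge C_k\beta\ln(n/n_{\min})$. Our main result is that, under the randomized exponential time hypothesis, this logarithm is necessary. This holds for dense graphs with three classes of linear size, and even for approximate recovery. The construction also shows that the discrepancy of a graph is NP-hard to approximate within any constant factor.

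## 1. Introduction and results

### 1.1. Two notions of quasi-randomness

There are two standard ways of saying that a graph with adjacency matrix $A$ resembles a random graph with edge probabilities $\mathcal E$. One bounds the operator norm of $M=A-\mathcal E$. The other, which goes back to Thomason [22], bounds the *discrepancy*

$$\operatorname{disc}(M)=\max_{S,T\ne\emptyset}\frac{|\langle M\mathbf 1_S,\mathbf 1_T\rangle|}{\sqrt{\#S\cdot\#T}},$$

and thus refers only to edge counts. We have $\operatorname{disc}(M)\le\|M\|\le O(\ln n)\operatorname{disc}(M)$, and the logarithm cannot be removed [8, 10].

The deterministic partitioning theorem of Coja-Oghlan [12, Theorem 1.2] uses the first notion. Roughly, for fixed $k$ it recovers a sufficiently regular partition whose classes are separated by a large constant times $\|M\|/\sqrt{n_{\min}}$. Its conclusion and its other hypotheses are combinatorial, so one might hope that a bound on $\operatorname{disc}(M)$ suffices.

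The examples in [8, 10] do not rule this out, because an algorithm need not use eigenvectors. Indeed, we shall see that a discrepancy bound does determine the partition. Nevertheless, the strengthened theorem fails under a standard complexity assumption, and we determine the extra separation that efficient algorithms need.

### 1.2. The threshold for recovery

Let $G=(V,E)$ have $n$ vertices. Let $V_1,\dots,V_k$, $k\ge2$, be a partition of $V$ whose smallest class has $n_{\min}\ge1$ vertices. A *density matrix* is a symmetric matrix $\mathcal E\in[0,1]^{V\times V}$ that is constant on each $V_i\times V_j$. We write $\mathcal E_v$ for its $v$-column. As in [12], $d(v)\in\mathbb R^V$ is the vector that equals $e(v,V_j)/\#V_j$ on $V_j$.

The partition has *strength* $s$ if there are a density matrix $\mathcal E$ and numbers $\beta,\rho>0$ with the following properties.

**D1.** $\operatorname{disc}(A-\mathcal E)\le\beta$.

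**D2.** $\|\mathcal E_u-\mathcal E_v\|\ge\rho\ge s\beta/\sqrt{n_{\min}}$ for all $u,v$ in different classes.

**D3.** $\|d(v)-\mathcal E_v\|^2\le0.001\rho^2$ for all $v\in V$.

These correspond to conditions A1, A2 and H2 of [12], in the most favourable case that there are no exceptional vertices.

The *randomized exponential time hypothesis* (rETH) states that, for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\varepsilon v})$.

**Theorem 1.1.** *There are absolute constants $c,\delta_0>0$ such that, assuming rETH, the following holds for each fixed $0<\delta\le\delta_0$. No randomized algorithm with running time $\exp(O(\ln^{3/2}n))$ solves this problem with probability at least $2/3$:*

> *Given a graph that has a partition into three classes with $n_{\min}\ge\delta n$ and strength $c\ln(1/\delta)$, find this partition up to $n_{\min}/2$ misplaced vertices.*

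Here and below, classes are recovered up to relabelling.

**Corollary 1.2.** *Assuming rETH, Theorem 1.2 of [12] becomes false if the operator norm in its condition A1 is replaced by the discrepancy. This is so for $k=3$ and $H=G$, however large the constant $c_0$ of that theorem is.*

The next theorem shows that the obstacle is purely computational, and that Theorem 1.1 is sharp up to a constant factor.

**Theorem 1.3.** *There is an absolute constant $C$ such that the following holds for all $k\ge2$.*

1. *A graph has at most one partition into $k$ classes of strength $Ck^2$. It can be computed from $(G,k)$ in exponential time.*
2. *A partition of strength $Ck^2\ln(n/n_{\min})$ can be computed exactly from $(G,k)$ in polynomial time.*

Thus, for three classes of size at least $\delta n$, constant strength determines the partition, while under rETH polynomial-time recovery needs strength $\Theta(\ln(1/\delta))$. Like the algorithm in [12], ours receives only $G$ and $k$.

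The hard graphs have edge density about $1/2$, and their class densities differ by $n^{-\Theta(1)}$. We make no hardness claim for graphs of bounded degree.

### 1.3. Approximating the discrepancy

Let $J$ be the all-ones matrix. The operator norm approximates $\operatorname{disc}(A-\frac12J)$ within a factor $O(\ln n)$. A simpler version of our construction shows that, under rETH, no efficiently computable quantity does much better.

**Theorem 1.4.** *It is NP-hard to approximate $\operatorname{disc}(A(G)-\frac12J)$ within any constant factor. Assuming rETH, it cannot be approximated in polynomial time within $c\ln n/\ln\ln n$, for some constant $c>0$.*

### 1.4. Related work

The deterministic recovery theorems of Kumar and Kannan [19] and of Awasthi and Sheffet [4], which followed [12], also measure the noise in the operator norm. Combining [12] with the bounds of Bollobás and Nikiforov [10] or Bilu and Linial [8] costs a factor $\ln n$ on dense graphs. Theorem 1.3 reduces this to $\ln(n/n_{\min})$ when all vertices satisfy D3. The examples in [8, 10] show that *eigenvalues* can lose a logarithm, whereas Theorems 1.1 and 1.4 apply to all efficient algorithms.

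Gaps between identifiability and efficient recovery are usually derived from average-case conjectures, such as the planted clique conjecture [16]. Theorem 1.1 uses a worst-case hypothesis. David and Feige [13] proved that finding a proper 3-colouring is NP-hard when a colouring is planted adversarially in a spectral expander. In their setting most of the planted colouring can still be recovered.

Bhaskara, Charikar, Manokaran and Vijayaraghavan [6] studied a ratio problem closely related to the discrepancy. They ruled out an approximation scheme unless P = NP, and constant-factor approximations under an average-case assumption.

### 1.5. Techniques and outline

We encode a formula as a linear space of functions, and represent each function on $L\approx\ln(1/\delta)$ levels. Each level is obtained from the previous one by Fourier transforms on four points. The function encoding a satisfying assignment takes only the values $0,\pm1$ on every level, and these values define the latent partition. For a function orthogonal to it, a potential argument shows that any given magnitude carries only an $O(1/L)$ share of the energy. Such functions contribute large eigenvalues but little discrepancy.

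The main difficulty is that D1 must hold for a *satisfiable* formula. A plain tensor power fails, because it contains functions that encode the solution in all factors but one. We exclude these by a large symmetry group. To obtain this symmetry, we first rewrite the formula as a system of matrix equations.

Several ingredients are borrowed.

- Vectors spread over many magnitudes underlie the examples in [8, 10].
- Subspace encodings and tensor powers are common in hardness proofs for norms [7, 15].
- Basis-invariant functions of matrices appear in work on the Grassmann graph [18].
- Embedding many independent products in one matrix product is an idea of Strassen [21], and we use Beneš routing [5].
- The algorithm applies Grothendieck's inequality, in the spirit of [1, 2, 14], over a feasible region similar to that of [20]. It also uses a variant of the local improvement in [12] and the selection rule of Yatracos [23].

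Section 2 derives Theorem 1.1 from three propositions, which are proved in Sections 3 and 4. Section 5 proves Theorem 1.4, and Section 6 proves Theorem 1.3.

### 1.6. Notation and preliminaries

For functions on a measure space, inner products and norms refer to its measure. For vectors they are Euclidean. Rounding $x,y\in[0,1]^V$ to independent random sets and applying Jensen's inequality gives

$$|\langle Mx,y\rangle|\le\operatorname{disc}(M)\sqrt{\|x\|_1\|y\|_1}.\tag{1.1}$$

We use three known results.

**Isolation and sparsification.** Under rETH there is $\varepsilon>0$ such that satisfiability of 3-CNFs with $v$ variables and at most one satisfying assignment cannot be decided in randomized time $O(2^{\varepsilon v})$ [11]. For every $\varepsilon>0$, a 3-CNF can be written in time $2^{\varepsilon v}\operatorname{poly}(v)$ as a disjunction of at most $2^{\varepsilon v}$ 3-CNFs on the same variables, each with $O_\varepsilon(v)$ clauses [17]. Hence rETH excludes a randomized $2^{o(N)}$-time algorithm for 3-CNFs with $N$ clauses and at most one satisfying assignment.

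**The affinity test.** Let $f$ be a map between finite $\mathbb F_2$-spaces. Suppose that
$$f(x)+f(x+u)+f(x+u')+f(x+u+u')\ne0$$
for an $\eta$-fraction of the triples $(x,u,u')$. Then $f$ differs from an affine map on at most a $6\eta$-fraction of the points. This is the linearity test of [9], applied to $u\mapsto f(x+u)+f(x)$ for the best $x$.

**Grothendieck's inequality** (see [2]). The maximum of $\sum M_{uv}\langle x_u,y_v\rangle$ over vectors of norm at most 1 is at most twice its maximum over $x_u,y_v\in\{\pm1\}$.

## 2. The reduction

Let $\Omega$ be a finite set with $\#\Omega\ge4$, equipped with the uniform probability measure. A *square* is a map $\kappa:\mathbb F_2^2\to\Omega$. The *pair square* of $(\omega_0,\omega_1)\in\Omega^2$ is $\kappa(x)=\omega_{x_1}$. A *test* is a non-empty finite multiset $\mathcal T$ of squares with two properties.

- Each corner $\kappa(x)$ of a random $\kappa\in\mathcal T$ is uniform on $\Omega$. In particular, $\#\Omega$ divides $\#\mathcal T$.
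- Some sub-multiset of size at least $\#\mathcal T/3$ consists of all pair squares, each taken equally often.

Give each point of $\Omega'=\mathcal T\times\mathbb F_2^2$ mass $1/\#\mathcal T$, so that $\Omega'$ has total mass 4. For $F\in\mathbb R^\Omega$ define

$$BF(\kappa,\xi)=\frac14\sum_{x\in\mathbb F_2^2}(-1)^{\xi\cdot x}F(\kappa(x)).$$

By Parseval's identity $B$ is an isometry, and it does not increase the maximum norm.

Call $\psi:\Omega\to\{\pm1\}$ *even* if its product over the four corners of each $\kappa\in\mathcal T$ is 1. Then each $\psi\circ\kappa$ is a character up to sign. Hence $B\psi$ takes values in $\{0,\pm1\}$, and its support has mass 1.

Fix $L\ge2$ and put $\nu=(\#\mathcal T)^L$. For $\Psi\in\mathbb R^{\Omega^L}$, let $U_i\Psi$ be obtained by applying $B$ to the first $i$ variables. It is a function on $(\Omega')^i\times\Omega^{L-i}$, a space of mass $4^i$. Let $\Omega_*$ be the disjoint union of these spaces for $0\le i<L$, with measure $\mu$, and let
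$$U\Psi=(U_0\Psi,\dots,U_{L-1}\Psi)\in\mathbb R^{\Omega_*}.$$
A subspace $K\subset\mathbb R^{\Omega^L}$ is *$C_1$-diffuse* if

$$\mu(|U\Psi|\ge4)\le C_1\|\Psi\|^2\qquad\text{for all }\Psi\in K.\tag{2.1}$$

The point is to obtain (2.1) with $C_1$ independent of $L$. For this we use the potential $h(x)=\min\{x^2,|x|\}$ and the *gain*
$$\Gamma(F)=\int_{\Omega'}h(BF)-\int_\Omega h(F).$$

**Proposition 2.1.** *Suppose that a subspace $W\subset\mathbb R^\Omega$, a function $\psi\in\mathbb R^\Omega$ and a number $C_0>0$ satisfy*

$$\mathrm P[|F|\ge4]\le C_0\Gamma(F)+\langle F,\psi\rangle^2\qquad\text{for all }F\in W.\tag{2.2}$$

*Let $\Pi_i\Psi$ be the function on $\Omega^{L-1}$ obtained by taking the inner product with $\psi$ in the $i$th variable. Then all $\Psi\in W^{\otimes L}$ satisfy*
$$\mu(|U\Psi|\ge4)\le C_0\|\Psi\|^2+\sum_{i=1}^L\|\Pi_i\Psi\|^2.$$

The next proposition turns a subspace into a graph.

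**Proposition 2.2.** *Given $\mathcal T$, $L$ and rational linear equations defining $K\subset\mathbb R^{\Omega^L}$, one can compute a graph $G$ on $n=\nu^{\Theta(1)}$ vertices and an integer $D$, in time polynomial in $\nu$ and the input length, with the following properties. Let $C_1>0$ and $\beta=(16C_1+1)D$.*

1. *If $K$ is $C_1$-diffuse, then $\operatorname{disc}(A-\frac12J)\le\beta$.*
2. *If $K$ contains $\Psi_0=\psi^{\otimes L}$ for an even $\psi$, then $\operatorname{disc}(A-\frac12J)\ge(L/4-1)D$.*
3. *If, in the situation of (2), $K\cap\Psi_0^\perp$ is $C_1$-diffuse, then $G$ has a partition $V_+,V_-,V_0$ with $n_{\min}\ge4^{-L}n$ and strength $L/(48C_1+3)$. Every set $S$ with $\#(S\triangle V_+)\le n_{\min}/2$ satisfies*
$$\langle(A-\tfrac12J)\mathbf 1_S,\mathbf 1_S\rangle\ge(LD/24-\beta)\#S.$$

The third proposition supplies the subspace.

**Proposition 2.3.** *There is an absolute constant $C_1$ such that the following holds for each fixed $L\ge2$. From a 3-CNF with $N$ clauses one can compute, in time $\exp(O_L(N^{0.62}))$, a test with $\ln\nu=O_L(N^{0.62})$ and a subspace $K\subset\mathbb R^{\Omega^L}$ such that:*

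- *if the formula is unsatisfiable, then $K$ is $C_1$-diffuse;*
- *if it has exactly one satisfying assignment, then $K$ contains $\Psi_0=\psi^{\otimes L}$ for an even $\psi$, and $K\cap\Psi_0^\perp$ is $C_1$-diffuse.*

**Proof of Theorem 1.1.** Let $L=\lfloor\log_4(1/\delta)\rfloor$. For small enough absolute constants $c$ and $\delta_0$ we have
$$L/(48C_1+3)\ge c\ln(1/\delta)\qquad\text{and}\qquad L>48(16C_1+1).$$
We also take $\delta_0$ so small that a partition of strength $c\ln(1/\delta)$ is unique, by Theorem 1.3(1).

Suppose that the algorithm exists. Given a formula with $N$ clauses and at most one satisfying assignment, build $G$ by Propositions 2.3 and 2.2, and run the algorithm up to its time bound. Answer "satisfiable" if and only if some output class $S$ has
$$\langle(A-\tfrac12J)\mathbf 1_S,\mathbf 1_S\rangle>\beta\#S.$$

For an unsatisfiable formula no such set exists, by Proposition 2.2(1). For a satisfiable formula, $G$ is a valid input by Proposition 2.2(3). Since $LD/24-\beta>\beta$, the answer is then correct with probability at least $2/3$. The total time is $\exp(O(N^{0.93}))=2^{o(N)}$, contradicting rETH. □

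## 3. From subspaces to graphs

### 3.1. The gain

For a square $\kappa$ let
$$\Gamma_\kappa(F)=\sum_\xi h(BF(\kappa,\xi))-\frac14\sum_xh(F(\kappa(x))).$$
Then $\Gamma(F)$ is the average of $\Gamma_\kappa(F)$ over $\kappa\in\mathcal T$.

**Lemma 3.1.** *We always have $\Gamma_\kappa(F)\ge0$. If $0<\varepsilon\le1/3$ and $\Gamma(F)<\varepsilon\,\mathrm P[|F|\ge4]$, then $\mathrm E\big||F|-\sigma\big|\le7\sqrt\varepsilon$ for some $\sigma\ge4$.*

**Proof.** Write $h(x)=g(x^2)$ with $g(t)=\min\{t,\sqrt t\}$. The function $g$ is concave with $g(0)=0$, and hence subadditive. By Jensen and Parseval,

$$\frac14\sum_xg\big(F(\kappa(x))^2\big)\le g\Big(\sum_\xi BF(\kappa,\xi)^2\Big)\le\sum_\xi g\big(BF(\kappa,\xi)^2\big).$$

This proves the first claim.

Now consider a pair square with $x=|F(\omega_0)|\ge4$ and $y=|F(\omega_1)|$. Its Fourier coefficients have absolute values $(x+y)/2$, $|x-y|/2$, $0$, $0$. Since
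$$h((x+y)/2)=(x+y)/2\ge(h(x)+h(y))/2,$$
its gain is at least $h((x-y)/2)$.

The average gain over the pair squares is at most $3\Gamma(F)$. Hence some $\sigma=|F(\omega_0)|\ge4$ satisfies $\mathrm E\,h((|F|-\sigma)/2)\le3\varepsilon$. As $|z|\le h(z)+\sqrt{h(z)}$ for all $z$, we get
$$\mathrm E\big||F|-\sigma\big|\le2(3\varepsilon+\sqrt{3\varepsilon})\le7\sqrt\varepsilon.\qquad\square$$

**Proof of Proposition 2.1.** Let $H_i=\int h(U_i\Psi)$ for $0\le i\le L$. Since $U_i$ is an isometry, $0\le H_i\le\|\Psi\|^2$.

Fix all variables of $U_{i-1}\Psi$ except the $i$th. The resulting function $F$ lies in $W$, and the corresponding restriction of $U_i\Psi$ is $BF$. Integrate (2.2) over the fixed variables. As $B$ acts isometrically on the first $i-1$ of them, the set where $|U_{i-1}\Psi|\ge4$ has mass at most
$$C_0(H_i-H_{i-1})+\|\Pi_i\Psi\|^2.$$
Summing over $1\le i\le L$ proves the claim. □

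### 3.2. Proof of Proposition 2.2

**A weighted graph.** All point masses in $\Omega_*$ are multiples of $1/\nu$. Split each point into atoms of mass $1/\nu$, and replace each atom by a positive and a negative copy. The resulting set $Y$ has $n_1=2\nu(4^L-1)/3$ elements. Thus $160\le10\nu\le n_1\le\nu^2$.

For $\Psi\in\mathbb R^{\Omega^L}$, let $\Psi^\sharp\in\mathbb R^Y$ equal $U\Psi$ on the positive copies and $-U\Psi$ on the negative ones. Then

$$\langle\Psi^\sharp,\Phi^\sharp\rangle=2L\nu\langle\Psi,\Phi\rangle.\tag{3.1}$$

Let $Z_K=\sum_j\Psi_j^\sharp(\Psi_j^\sharp)^T$, where $(\Psi_j)$ is an orthonormal basis of $K$. This positive semidefinite matrix depends only on the orthogonal projection onto $K$, and can be computed in rational arithmetic. A unit vector $\Psi$ has $\|\Psi^\sharp\|_\infty^2\le(\#\Omega)^L\le\nu$. So the diagonal entries of $Z_K$, and therefore all its entries, have absolute value at most $\nu$.

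**Lemma 3.2.** *If $K$ is $C_1$-diffuse, then $\operatorname{disc}(Z_K)\le64C_1\nu$.*

**Proof.** Let $\Psi\in K$ be a unit vector. Applying (2.1) to $4\Psi/\tau$ gives $\mu(|U\Psi|\ge\tau)\le16C_1/\tau^2$ for all $\tau>0$.

A set $S\subset Y$ involves atoms of total mass at most $\#S/\nu$, and the two copies of an atom cancel. Hence

$$|\langle\Psi^\sharp,\mathbf 1_S\rangle|\le\nu\int_0^\infty\min\Big\{\frac{\#S}\nu,\frac{16C_1}{\tau^2}\Big\}\,d\tau=8\sqrt{C_1\nu\#S}.$$

As $\Psi$ was arbitrary, $\sum_j\langle\Psi_j^\sharp,\mathbf 1_S\rangle^2\le64C_1\nu\#S$. Cauchy–Schwarz completes the proof. □

**Removing the weights.** The matrix $\pi=\frac12J+Z_K/(4\nu)$ has entries in $[\frac14,\frac34]$. Choose a prime $\ell\in[n_1^2,2n_1^2]$ and let $D=\ell^5$. The vertex set of $G$ is $Y\times\mathbb F_\ell^4\times\mathbb F_\ell$, so each $y\in Y$ becomes a *cloud* of $D$ vertices. Distinct vertices $(y,z,t)$ and $(y',z',t')$ are adjacent if
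$$z\cdot z'+t+t'\in\{0,1,\dots,\lfloor\ell\pi_{yy'}\rfloor-1\}.$$

Expand the indicator of this interval in additive characters. All coefficients have modulus at most 1. A non-trivial character of $z\cdot z'+t+t'$ gives a $D\times D$ matrix of norm $\ell^3$, since it is the tensor product of a Fourier matrix of norm $\ell^2$ and a rank-one matrix of norm $\ell$. The trivial character has coefficient within $1/\ell$ of $\pi_{yy'}$. So, apart from the omitted loops, each block of $A$ is within $2\ell^4$ of $\pi_{yy'}J_D$ in norm. Therefore

$$\|A-\pi\otimes J_D\|\le2n_1\ell^4+1\le D.\tag{3.2}$$

Varying $t'$ also shows that

$$\text{each vertex of cloud $y$ has }(\pi_{yy'}\pm2/\ell)D\text{ neighbours in cloud }y'.\tag{3.3}$$

**Assertion (1).** By (1.1), $\operatorname{disc}(Z\otimes J_D)\le D\operatorname{disc}(Z)$ for every matrix $Z$. Now apply Lemma 3.2 and (3.2).

**Assertion (2).** The function $U\Psi_0$ takes values in $\{0,\pm1\}$, and its support has mass $L$. Let $w=\Psi_0^\sharp\otimes\mathbf 1_D$, with level sets $V_+,V_-,V_0$. Then
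$$\#V_+=\#V_-=L\nu D\le\#V_0,$$
so $n_{\min}=L\nu D\ge4^{-L}n$.

With $K'=K\cap\Psi_0^\perp$ we have

$$\pi\otimes J_D=\mathcal E+\frac{Z_{K'}\otimes J_D}{4\nu},\qquad\text{where}\quad\mathcal E=\frac12J+\frac{ww^T}{4\nu}.\tag{3.4}$$

Since $Z_{K'}$ is positive semidefinite, taking $S=T=V_+$ and using (3.2) proves (2).

**Assertion (3).** Condition D1 for this $\mathcal E$ follows from (3.4) as in (1). The least distance between distinct columns of $\mathcal E$ is $\rho=\sqrt{2n_{\min}}/(4\nu)$. Thus $\rho\sqrt{n_{\min}}=\sqrt2LD/4\ge LD/3$, which gives D2 with the stated strength.

By (3.1), $Z_{K'}\Psi_0^\sharp=0$. The matrix $Z_{K'}$ also annihilates every vector that agrees on the two copies of each atom, in particular $\mathbf 1$ and $|\Psi_0^\sharp|$. So it annihilates the indicators of all three level sets of $\Psi_0^\sharp$. By (3.3) and (3.4), each entry of $d(v)-\mathcal E_v$ therefore has absolute value at most $2/\ell$. Since $\rho^2=LD/(8\nu)\ge D/n_1$,

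$$\|d(v)-\mathcal E_v\|^2\le4n_1D/\ell^2\le4\rho^2/n_1^2.\tag{3.5}$$

This proves D3.

Finally, if $\#(S\triangle V_+)\le n_{\min}/2$, then $\langle w,\mathbf 1_S\rangle\ge n_{\min}/2$ and $\#S\le3n_{\min}/2$. Hence $\langle w,\mathbf 1_S\rangle^2/(4\nu)\ge(LD/24)\#S$, and D1 gives the last claim. □

### 3.3. Proof of Corollary 1.2

We check the hypotheses of [12, Theorem 1.2], in the notation of that paper, for the graphs obtained from satisfiable formulas in the proof of Theorem 1.1. Fix $c_0$, take $L$ large in terms of $c_0$, and let $n$ be large.

All densities lie in $[\frac14,\frac34]$, so $3n/16\le\sigma^*\le n/4$. Define $\lambda$ by $3c_0\sqrt\lambda=\beta$. Since $\lambda=\Theta(D^2)$, $n=n_1D$ and $D=\Theta(n_1^{10})$, we have
$$\sigma^*\le\lambda\le\sigma^*\min\{\sigma^*,n_{\min}/\ln n\}.$$
So D1 implies the discrepancy version of A1.

Condition A2 requires strength $\sqrt3c_0^3$, which holds by the choice of $L$. Condition A3 holds because $d(v)-\mathcal E_v$ has entries $O(1/\ell)$, and A4 holds because $n_{\min}\ge4^{-L}n$. With $H=G$, conditions H1 and H4 are vacuous, H2 follows from (3.5), and H3 follows from $n\le10\sigma^*$.

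The modified theorem would thus recover $V_+$ in polynomial time. As in the proof of Theorem 1.1, this contradicts rETH. □

## 4. From formulas to subspaces

Throughout this section, $\mathbb F$ is the field with $q=2^L\ge4$ elements. For matrices of equal shape, $y\cdot b$ is the sum of the entrywise products. Satisfying assignments refer to the variables that occur in the formula.

### 4.1. Matrix equations

**Lemma 4.1.** *From a 3-CNF with $N$ clauses one can efficiently construct integers $r,r'=O(N^{0.62})$ and an efficiently decidable set $\mathcal R\subset\mathbb F^{r\times2}\times\mathbb F^{r'\times2}$ with the following properties. Call $X\in\mathbb F^{r'\times r}$ a* solution *if $(a,Xa)\in\mathcal R$ for all $a\in\mathbb F^{r\times2}$.*

1. *Solutions are in bijection with satisfying assignments.*
2. *If $X$ is not a solution, then $(a,Xa)\notin\mathcal R$ for at least half of all $a$.*

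**Proof.** Let $t$ be minimal with $6^t\ge3N$, and let $r=3^t$. Let $\Sigma$ be the set of triples $(x,y,z)$ of elements of $\mathbb Z_3^t$ with $\{x_i,y_i,z_i\}=\mathbb Z_3$ for each $i$. Thus $\Sigma$ is a product of $t$ sets of size 6, and any two members of a triple determine the third.

Encode $f:\Sigma\to\mathbb F$ by an $r\times r$ matrix $[f]$. Its $(x,y)$-entry is $f(x,y,z)$ if $x$ and $y$ differ in every coordinate, and 0 otherwise. We implement three operations by matrix sums and products, allowing constant matrices.

*Masking.* Let $\Delta_{i,c}$ be the diagonal indicator matrix of $\{x:x_i=c\}$. The map $X\mapsto X-\sum_c\Delta_{i,c}X\Delta_{i,c}$ erases the entries with $x_i=y_i$. Doing this for all $i$ takes $O(t)$ operations. The matrices left unchanged are exactly those of the form $[f]$.

*Pointwise products.* Masking $[f][f']$ yields the encoding of
$$(x,y,z)\mapsto f(x,z,y)\,f'(z,y,x).$$
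Taking $f'=1$ or $f=1$ implements either of these two exchanges of arguments. Both are involutions, so three masked products yield $[ff']$.

*Permutations.* A permutation of $\mathbb Z_3$ applied in coordinate $i$ acts on $[f]$ by conjugation with a permutation matrix. These six maps act simply transitively on the $i$th factor of $\Sigma$. Suppose that a permutation $\tau$ of $\Sigma$ changes only the $i$th factor, in a way that may depend on the others. Then $f\circ\tau$ is a sum of the six translates of $f$, each multiplied pointwise by a known $0/1$ function. This takes $O(t)$ operations.

Every permutation of $\Sigma$ is a composition of $2t-1$ such maps [5]. Indeed, by König's edge-colouring theorem, a permutation of a product of two sets is a composition of three permutations that change only the first, the second and the first component, respectively. Apply induction to the middle one, simultaneously for all values of the first component. Hence any $[f\circ\tau]$ costs $O(t^2)$ operations.

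*Encoding the formula.* Repeat literals so that each clause has exactly three, and place the $3N$ occurrences at distinct points of $\Sigma$. Let $\tau_1$ cycle through the occurrences of each variable, and let $\tau_2$ cycle through those of each clause. Both fix the unused points. Let $e$ be the indicator of the unnegated occurrences. The equations

$$f^2=f,\qquad f=f\circ\tau_1,\qquad\prod_{j=0}^2(f+e)\circ\tau_2^j=0$$

say precisely that $f$ describes a satisfying assignment and vanishes at the unused points.

Take an unknown matrix, require it to be unchanged by masking, and evaluate these equations as above. Introduce a new unknown for each constant and each intermediate result. We obtain a system in $O(t^2)$ unknown matrices, with equations of the forms
$$X_i=X_j+X_l,\qquad X_i=X_jX_l,\qquad X_i=\text{constant}.$$
Its solutions correspond bijectively to the satisfying assignments. Add unknowns $X_i'$, intended to be $X_i^T$, and stack all the unknowns into one matrix $X$. It has $r'=O(t^23^t)=O(N^{0.62})$ rows, because $\log_63<0.614$.

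*The set $\mathcal R$.* For $a$ with columns $a_1,a_2$, check that $a_2\cdot X_ia_1=X_i'a_2\cdot a_1$ for all $i$. Also check each equation after multiplying it by $a_2^T$ on the left and by $a_1$ on the right, evaluating a product $X_jX_l$ as $X_j'a_2\cdot X_la_1$. These checks depend only on $(a,Xa)$, and so they define $\mathcal R$.

They all pass for every $a$ if and only if $X_i'=X_i^T$ for all $i$ and the system holds. Otherwise some check is a non-zero bilinear form in $(a_1,a_2)$. It then fails with probability at least $(1-1/q)^2\ge1/2$. □

### 4.2. The space $W$

Let $\Omega=\mathbb F^{r\times2}\times\mathbb F^{r'\times2}$, and let $\chi(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ is the trace. Let $W$ consist of all $F\in\mathbb R^\Omega$ such that

$$F(ag,bg^{-T})=F(a,b)\qquad\text{for all }g\in GL_2(\mathbb F),\tag{4.1}$$

$$\mathrm E_b\,F(a,b)\chi(y\cdot b)=0\qquad\text{for all }(a,y)\notin\mathcal R.\tag{4.2}$$

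If $X$ is a solution, then $\psi_X(a,b)=\chi(Xa\cdot b)$ lies in $W$.

The test consists of squares $\kappa(x)=\omega+x_1u_1+x_2u_2$ with $\omega$ uniform. There are three equally likely types:

- $u_1$ is uniform and $u_2=0$, which gives the pair squares;
- $u_1,u_2$ are independent and uniform subject to having zero $b$-component;
- $u_1,u_2$ are independent and uniform subject to having zero $a$-component.

This distribution is realized by a multiset of size $3(\#\Omega)^3$. Every $\psi_X$ is even.

**Lemma 4.2.** *Suppose that there is at most one solution. Let $\psi=\psi_X$ if $X$ is the solution, and let $\psi=0$ if there is none. Then (2.2) holds with an absolute constant $C_0$.*

**Proof.** Let $\varepsilon$ be a small absolute constant and $C_0=1/\varepsilon$. All implied constants below are absolute. We may assume that $\Gamma(F)<\varepsilon\,\mathrm P[|F|\ge4]$, since otherwise (2.2) holds. Lemma 3.1 then provides $\sigma\ge4$ with $\mathrm E\big||F|-\sigma\big|\le7\sqrt\varepsilon$. Let $f:\Omega\to\mathbb F_2$ be the indicator of $F<0$.

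*Step 1: $f$ is close to a bi-affine function.* Suppose that $\big||F|-\sigma\big|\le1/2$ at the four corners of a square, and that $f$ has odd sum over them. All Fourier coefficients of an odd sign pattern are $\pm1/2$. So all four coefficients of $F$ have absolute value at least $(\sigma-1)/2$, and the gain of the square is at least
$$2(\sigma-1)-(\sigma+\tfrac12)\ge1.$$
Gains are non-negative and $\Gamma(F)<\varepsilon$. Together with Markov's inequality, this shows that $f$ has odd sum on only an $O(\sqrt\varepsilon)$-fraction of the squares of each type.

For each $a$, let $\phi_a$ be an $\mathbb F_2$-affine function of $b$ that is closest to $f(a,\cdot)$. By the affinity test for the third type, $\phi_a(b)\ne f(a,b)$ with probability $O(\sqrt\varepsilon)$. By the second type, therefore,
$$\phi_a+\phi_{a+u}+\phi_{a+u'}+\phi_{a+u+u'}$$
is non-zero at $b$ with probability $O(\sqrt\varepsilon)$ over $a,u,u',b$. A non-zero affine function is non-zero on at least half of its domain. So this sum is the zero function for all but an $O(\sqrt\varepsilon)$-fraction of the triples $(a,u,u')$.

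Now apply the affinity test to the map $a\mapsto\phi_a$. It follows that $f$ differs on an $O(\sqrt\varepsilon)$-fraction of $\Omega$ from a function $\tilde f$ that is $\mathbb F_2$-affine in each of $a$ and $b$.

*Step 2: the form of $\tilde f$.* By (4.1), $f$ is invariant under $GL_2(\mathbb F)$. Distinct bi-affine functions differ on at least a quarter of $\Omega$, so $\tilde f$ is invariant too if $\varepsilon$ is small. The function $\tilde f$ is uniquely the sum of a constant, a linear function of $a$, a linear function of $b$, and $\mathbb F_2$-bilinear forms $\lambda_{ij}(a_i,b_j)$ in the columns of $a$ and $b$.

Take $\alpha\in\mathbb F\setminus\{0,1\}$. An additive function that is invariant under scaling by $\alpha$ vanishes, because $\alpha+1$ is invertible. Thus invariance under $\alpha I$ eliminates the two linear parts, and invariance under $\operatorname{diag}(\alpha,1)$ eliminates $\lambda_{12}$ and $\lambda_{21}$. The latter also gives $\lambda_{11}(\alpha a_1,b_1)=\lambda_{11}(a_1,\alpha b_1)$ for every $\alpha$.

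Write $\lambda_{11}(a_1,b_1)=\operatorname{Tr}(X(a_1)\cdot b_1)$ with $X$ additive. The last identity says that $X$ is $\mathbb F$-linear. Swapping the two columns gives $\lambda_{22}=\lambda_{11}$. Hence $(-1)^{\tilde f}=\pm\psi_X$ for a matrix $X$. Replacing $F$ by $-F$ if necessary, we obtain

$$\mathrm E|F-\sigma\psi_X|=O(\sqrt\varepsilon)\,\sigma\le\sigma/10.\tag{4.3}$$

*Step 3: $X$ is a solution.* If $(a,Xa)\notin\mathcal R$, then $\mathrm E_b\,F\psi_X=0$ by (4.2), and so $\mathrm E_b|F-\sigma\psi_X|\ge\sigma$. By (4.3) this happens for at most a tenth of all $a$. Lemma 4.1(2) shows that $X$ is a solution, so $\psi=\psi_X$. Now (4.3) gives $\langle F,\psi\rangle^2\ge(0.9\sigma)^2\ge1$, which proves (2.2). □

### 4.3. Proof of Proposition 2.3

By concatenating columns, identify $\Omega^L$ with $\mathbb F^{r\times2L}\times\mathbb F^{r'\times2L}$. Define

$$K=\{\Psi\in W^{\otimes L}:\ \Psi(ag,bg^{-T})=\Psi(a,b)\text{ for all }g\in GL_{2L}(\mathbb F)\}.$$

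Membership in $W^{\otimes L}$ means that (4.1) and (4.2) hold in each variable. Thus the equations defining $K$ can be listed within the stated time, and $\ln\nu=O_L(N^{0.62})$.

If the formula is unsatisfiable, then $K$ is $C_0$-diffuse by Lemma 4.2 and Proposition 2.1.

Suppose now that $X$ is the unique solution. Then $\Psi_0(a,b)=\psi_X^{\otimes L}(a,b)=\chi(Xa\cdot b)$ lies in $K$. Let $\Psi\in K\cap\Psi_0^\perp$. The function $\Theta=\Psi\Psi_0$ is invariant under $GL_{2L}(\mathbb F)$ and has mean zero. Expand it as
$$\Theta(a,b)=\sum_{(\xi,\eta)\ne0}\hat\Theta(\xi,\eta)\,\chi(\xi\cdot a+\eta\cdot b).$$
By invariance, $\hat\Theta$ is constant on each orbit $\{(\xi g^T,\eta g^{-1}):g\in GL_{2L}(\mathbb F)\}$.

Up to pointwise signs, $\Pi_i\Psi$ is the average of $\Theta$ over the $i$th variable. So $\|\Pi_i\Psi\|^2$ is the sum of $\hat\Theta(\xi,\eta)^2$ over those pairs in which columns $2i-1$ and $2i$ of both matrices vanish.

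A pair $(\xi,\eta)\ne0$ has a non-zero row. A uniformly random $g$ sends this row to a uniformly random non-zero vector, which vanishes in two prescribed positions with probability at most $q^{-2}$. Hence at most a $q^{-2}$-fraction of each orbit contributes, and

$$\sum_{i=1}^L\|\Pi_i\Psi\|^2\le Lq^{-2}\|\Psi\|^2\le\|\Psi\|^2.$$

By Lemma 4.2 and Proposition 2.1, $K\cap\Psi_0^\perp$ is $(C_0+1)$-diffuse. Thus $C_1=C_0+1$ works in both cases. □

## 5. Proof of Theorem 1.4

By the PCP theorem [3], there are $\eta>0$ and a polynomial-time reduction from 3-SAT to the following problem. Given a formula with $N$ clauses of three literals each, decide whether it is satisfiable or every assignment violates at least $\eta N$ clauses.

Let $\Omega=\{1,\dots,N\}\times\{1,\dots,6\}$, and let $\mathcal T$ consist of the pair squares. Then every $\pm1$-valued function is even. Let $W$ consist of those $F$ for which there are reals $\xi_0,\xi_1,\dots$ such that, for each clause $j$:

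- for $i\le3$, $F(j,i)$ is $\xi_l$ if the $i$th literal is $x_l$, and is $-\xi_l$ if it is $\bar x_l$;
- $F(j,4)=\xi_0$;
- $F(j,1)+F(j,2)+F(j,3)=F(j,4)+F(j,5)+F(j,6)$.

A satisfying assignment gives a $\pm1$-valued member of $W$ with $\xi_0=1$, because the left-hand sum is then $-1$, $1$ or $3$.

Conversely, choose $\varepsilon$ with $42\sqrt\varepsilon<\eta$, and suppose that some $F\in W$ has $\Gamma(F)<\varepsilon\,\mathrm P[|F|\ge4]$. We may assume $\xi_0\ge0$. By Lemma 3.1, all but $42\sqrt\varepsilon N$ clauses $j$ satisfy $\sum_i\big||F(j,i)|-\sigma\big|\le1$. For such a clause the six signs satisfy the linear equation up to an error of $1/\sigma<1$, and hence exactly. So the signs of its three literals sum to at least $-1$. The signs of the $\xi_l$ therefore violate fewer than $\eta N$ clauses.

It follows that in the unsatisfiable case (2.2) holds with $\psi=0$ and $C_0=1/\varepsilon$. Apply Propositions 2.1 and 2.2 to $K=W^{\otimes L}$. The resulting graph has $n=N^{\Theta(L)}$ vertices. Its discrepancy is at least $(L/4-1)D$ in the satisfiable case, and at most $(16C_0+1)D$ in the other.

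Constant $L$ proves the first assertion. For the second, start from a formula on $v$ variables. Repeating clauses if necessary, we have $N=v^{\Theta(1)}$. Take $L=\lceil\sqrt v\rceil$. Then $\ln n=\Theta(\sqrt v\ln v)=o(v)$, and the gap is $\Theta(L)=\Theta(\ln n/\ln\ln n)$. □

## 6. The algorithm `Recover`

Assume that $V_1,\dots,V_k$ has strength $s\ge C'k^2$ for a large absolute constant $C'$. Let $M=A-\mathcal E$, and let $\mathcal E^i$ be the common column of $\mathcal E$ on $V_i$. Let $P$ be the orthogonal projection onto the vectors that are constant on each class. Then $d(v)-\mathcal E_v=PM_v$.

We may take $\rho$ to be the least distance between two of the $\mathcal E^i$. By D3, vertices $u,v$ from the two closest classes satisfy $0<\|d(u)-d(v)\|\le2\rho$, so $\rho\ge1/(2n)$. Inverse-polynomial accuracy therefore suffices in all the convex programs below, and we describe them as if they were solved exactly.

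For $1\le m\le n/2$, call a family of vectors $(x_u)_{u\in V}$ *admissible* if $\sum_u\|x_u\|^2\le1$ and $\|x_u\|^2\le1/m$ for all $u$. For a matrix $Z$ and a vector $z$ define

$$\|Z\|_m=\max_{(x_u),(y_v)\text{ admissible}}\ \sum_{u,v}Z_{uv}\langle x_u,y_v\rangle,\qquad|z|_m=\max_{\|x\|\le1,\ \|x\|_\infty^2\le1/m}\langle z,x\rangle.$$

Both norms can be computed in polynomial time, the first by semidefinite programming. We have $|z|_m\le\|z\|$, with equality if $m=n_{\min}$ and $Pz=z$.

The procedure `Improve` receives a partition $S_1,\dots,S_k$ and vectors $z_1,\dots,z_k$. It repeats the following step $\lceil\log_2n\rceil$ times. Let $Q$ be the orthogonal projection onto the span of the $\mathbf 1_{S_i}$, and simultaneously move each vertex $v$ to a class $i$ that minimizes $\|Q(A_v-z_i)\|$.

**Algorithm 6.1.** `Recover`$(G,k)$

1. For each integer $1\le m\le n/k$, find $X$ minimizing $\|A-XA\|_m$ among the symmetric matrices with entries in $[0,1/m]$, row sums 1 and $\|X\|_F^2\le k$. Let $y_v=XA_v$.
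2. For each such $m$ and each power of two $r\in[1/(40n),n]$, do the following, measuring distances by $|\cdot|_m$.
   - Call $y_v$ *central* if at least $m/2$ of the points $y_u$ lie within distance $r$ of it.
   - Choose a maximal family of central points with pairwise distances exceeding $3r$.
   - If it has exactly $k$ members, assign each $v$ to the member closest to $y_v$ and run `Improve`. Add the result to a list $\mathcal L$ if it has no empty class.
3. For $\mathcal S\in\mathcal L$ with projection $Q$, let $\hat{\mathcal E}_{\mathcal S}=QAQ$. The *score* of $\mathcal S$ is the maximum of
$$|\langle(A-\hat{\mathcal E}_{\mathcal S})\mathbf 1_R,\mathbf 1_{R'}\rangle|\big/\sqrt{\#R\cdot\#R'}$$
over all $\mathcal S'\in\mathcal L$ and all non-empty cells $R,R'$ of the common refinement of $\mathcal S$ and $\mathcal S'$.
4. Choose $\mathcal S$ of least score. Run `Improve` on $\mathcal S$ and the $k$ corresponding columns of $\hat{\mathcal E}_{\mathcal S}$, and output the result.

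In the analysis we put $m=n_{\min}$. An input to `Improve` is a *seed* if, after relabelling, at most $10^{-4}m$ vertices are misplaced and $|z_i-\mathcal E^i|_m\le0.12\rho$ for all $i$.

**Lemma 6.2.** *Given a seed, `Improve` outputs $V_1,\dots,V_k$.*

**Lemma 6.3.** *If $\mathcal L$ is any list of partitions into $k$ classes that contains $V_1,\dots,V_k$, then step 4 passes a seed to `Improve`.*

**Lemma 6.4.** *If $s\ge C'\sqrt k\ln(n/m)$, then step 2 passes a seed to `Improve` at least once.*

**Proof of Theorem 1.3.** For (1), run steps 3 and 4 on the list of all partitions into $k$ classes. By Lemmas 6.2 and 6.3, the output equals every partition of strength $Ck^2$, so there is at most one. Assertion (2) follows from all three lemmas, since $n/n_{\min}\ge2$. □

### 6.1. Proof of Lemma 6.2

Suppose that $b\le10^{-4}m$ vertices are currently misplaced. Then $\#S_i\ge0.99\#V_i$ for all $i$. Unit vectors in the range of $Q$ have maximum norm at most $1.01/\sqrt m$, so $\|Q(z_i-\mathcal E^i)\|\le0.13\rho$.

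If $Pf=f$, then changing $b$ entries of $f$, each by at most $2\|f\|/\sqrt m$, gives a vector in the range of $Q$. Hence $\|Qf\|\ge0.98\|f\|$, and in particular $\|Q(\mathcal E^i-\mathcal E^j)\|\ge0.98\rho$ for $i\ne j$.

Let $T$ be the set of vertices misplaced after the next step. By these two estimates, each $v\in T$ has $\|QM_v\|\ge0.36\rho$. On the other hand,

$$\|QM_v\|\le1.01\Big(\|PM_v\|+m^{-1/2}\sum_i|\langle M_v,\mathbf 1_{S_i}-\mathbf 1_{V_i}\rangle|\Big).$$

By D3, the sum over $i$ is therefore at least $0.3\rho\sqrt m$ for each $v\in T$.

For any set $R$, splitting $T$ according to sign and using D1 gives
$$\sum_{v\in T}|\langle M_v,\mathbf 1_R\rangle|\le\beta\sqrt{2\#T\cdot\#R}.$$
Apply this to the $2k$ sets $S_i\setminus V_i$ and $V_i\setminus S_i$, whose sizes sum to $2b$. We obtain
$$0.3\rho\sqrt m\,\#T\le2\beta\sqrt{2kb\,\#T}.$$
Thus $\#T\le89kb/s^2\le b/2$, and no error remains after $\lceil\log_2n\rceil$ steps. □

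### 6.2. Proof of Lemma 6.3

By (1.1), $\operatorname{disc}(PMP)\le\beta$. Since $A-PAP=M-PMP$, the latent partition has score at most $2\beta$, and hence so does the chosen $\mathcal S$.

The common refinement of these two partitions divides $V\times V$ into at most $k^4$ rectangles. On each rectangle $\hat{\mathcal E}_{\mathcal S}-\mathcal E$ is constant, and by the score bound and D1 its Frobenius norm there is at most $3\beta$. Therefore $\|\hat{\mathcal E}_{\mathcal S}-\mathcal E\|_F^2\le9k^4\beta^2$.

Call $v$ *good* if the $v$-columns of these two matrices are within $0.1\rho$ of each other. All but $900k^4m/s^2\le10^{-4}m$ vertices are good, so every $V_i$ contains good vertices. By D2, good vertices from different latent classes lie in different classes of $\mathcal S$. As $\mathcal S$ has only $k$ classes, the good vertices of each $V_i$ lie in a single one. Thus step 4 uses a seed. □

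### 6.3. Proof of Lemma 6.4

We first show that

$$\theta:=\|M\|_m\le36\beta\log_2(n/m).\tag{6.1}$$

Let $t=\lceil\log_2(n/m)\rceil$, and let $(x_u)$ and $(y_v)$ be admissible. For $0\le i<t$ put
$$R_i=\{u:2^{-i-1}<m\|x_u\|^2\le2^{-i}\},$$
and let $R_t$ contain the remaining vertices. The numbers $a_i=\sqrt{2^{-i}\#R_i/m}$ satisfy $\sum_ia_i^2\le3$. Define $R_j'$ and $a_j'$ in the same way from $(y_v)$.

By D1, the bilinear form of $M$ on sign vectors supported on $R_i$ and $R_j'$ is at most $2\beta\sqrt{\#R_i\cdot\#R_j'}$. By Grothendieck's inequality, this rectangle contributes at most $4\beta a_ia_j'$ to $\sum M_{uv}\langle x_u,y_v\rangle$. The total is at most $12\beta(t+1)$, which proves (6.1).

Averaging an admissible family by a doubly stochastic matrix keeps it admissible. So $\|XM\|_m\le\theta$ for every feasible $X$ in step 1. The matrix $P$ is feasible, and $\|A-PA\|_m=\|M-PM\|_m\le2\theta$. The minimizer $X$ therefore satisfies $\|(I-X)\mathcal E\|_m\le4\theta$. Testing this against the admissible scalar family $\mathbf 1_{V_i}/\sqrt{\#V_i}$ gives

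$$|(I-X)\mathcal E^i|_m\le4\theta/\sqrt m\le0.01\rho.\tag{6.2}$$

The columns of $X/\sqrt k$ form an admissible family. So do at most $m$ unit vectors divided by $\sqrt m$, padded with zeros. Hence every set $T$ with $\#T\le m$ satisfies
$$\sum_{v\in T}\|XM_v\|\le\sqrt{km}\,\theta.$$
By (6.1) and the assumption on $s$, at most $10^{-4}m$ vertices have $\|XM_v\|>0.01\rho$. Call the other vertices *typical*. By (6.2), they satisfy $|y_v-\mathcal E_v|_m\le0.02\rho$.

Consider a value of $r$ with $0.05\rho\le r\le0.1\rho$. Every typical vertex gives a central point. Conversely, every central point is within $r$ of a typical one, and so within $r+0.02\rho\le\min\{1.4r,0.12\rho\}$ of some $\mathcal E^i$.

Central points near the same $\mathcal E^i$ are thus at most $2.8r$ apart, while those near different $\mathcal E^i$ are at least $7.2r$ apart. So the maximal family has exactly one member near each $\mathcal E^i$, and all typical vertices are assigned correctly. This is a seed. □
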